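# A sharp curvature threshold for distributed online convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider agents that communicate over time-varying directed graphs and receive $L$-Lipschitz convex costs. Each cost has a minimizer of norm at most $K$ and is $\mu$-strongly convex only within distance $r$ of that minimizer. We show that there is a threshold $K_c$, independent of the network, such that the minimax individual regret is $\Theta(\ln T)$ for $K<K_c$ and $\Theta(\sqrt T)$ for $K>K_c$. In dimension at least two and for $L\ge2\mu r$, the threshold is $K_c=\mu r^2/\sqrt{(\mu r)^2+(L-\mu r)^2}$, and the minimax regret at the threshold is $\Theta(T^{1/4})$. The unprojected subgradient push-sum algorithm attains the logarithmic rate for every $K<K_c$, although the costs need not be strongly convex or exp-concave near the best fixed decision. For sensors using the Huber loss, the threshold is $K_c=r$ and the critical rate is $\Theta(T^{1/6})$.

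## I. INTRODUCTION

In distributed online optimization, a group of agents makes repeated decisions against costs that are revealed privately and in hindsight. The attainable regret depends on curvature. Over $T$ rounds, gradient descent has regret $O(\sqrt T)$ for Lipschitz convex costs [1] and $O(\ln T)$ for strongly convex ones [2]. However, no function on $\mathbb R^d$ is both Lipschitz and strongly convex. In unconstrained problems it is therefore natural to assume curvature only near the minimizer of each cost, as with the Huber loss of robust estimation [3].

Local strong convexity was used by Mateos-Núñez and Cortés [4] to obtain $O(\ln T)$ regret on weight-balanced digraphs. Akbari, Gharesifard and Linder [5], whose work is our starting point, derived an $O((\ln T)^2)$ bound on uniformly strongly connected digraphs using push-sum [6], [7]. Both papers confine the states to a ball, by means of a property called $\beta$-centrality, and assume that every cost is strongly convex on that whole ball. This is a severe requirement. The radius prescribed in [5, Assumption 5.1 and (19)] exceeds $2L/\mu$, while an $L$-Lipschitz function cannot be $\mu$-strongly convex on a ball of radius greater than $L/\mu$. We therefore ask how large the curved neighbourhood of each minimizer really has to be.

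Other routes to fast rates include exp-concavity [2], consistent curved subspaces on polytopes [8], and curved constraint sets [9]. Intermediate rates arise when the modulus of strong convexity, taken over the whole domain, varies with time [10], [11]. Abernethy et al. [12] relate minimax regret to the smoothness of the minimum expected loss, and show that nonunique minimizers lead to $\sqrt T$ lower bounds. Nearly optimal network dependence for convex and strongly convex costs on undirected graphs is given in [13]. To our knowledge, the minimax regret has not been determined, even for one agent, when the region of curvature moves with the minimizer.

*Statement of contributions:* We prove that a single threshold separates logarithmic from square-root regret. For $d\ge2$ and $L\ge2\mu r$, and also for Huber costs, we compute the threshold and the minimax rate on it. The main observation is that, below the threshold, a cost that lacks curvature at a point must push that point towards the origin. A polynomial Lyapunov function of degree six converts this push into the gain usually supplied by strong convexity. The algorithm of [5] then has $O(\ln T)$ regret, and neither the required radius nor the learning rate depends on the network.

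*Organization:* Sections II and III give the notation and the problem, and Section IV recalls the algorithm. Section V states and proves the main result. Section VI treats robust estimation in sensor networks, and Section VII concludes. Boundedness of the states is proved in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\bar B(x,r)$ for a closed ball, and $e_1,\dots,e_d$ for the standard basis. We set $s_+=\max\{s,0\}$ and $\hat g=g/\|g\|$. Constants in asymptotic statements about regret may depend on everything except $T$ and the cost sequence.

*Convex analysis:* The subdifferential of $f$ is denoted by $\partial f$. A function $f$ is $\mu$-strongly convex on a convex set if $f-\frac\mu2\|\cdot\|^2$ is convex there. For $g\in\partial f(z)$, let
$$D_f(u;z,g)=f(u)-f(z)-g^\top(u-z)\ge0 .$$
A *mixture* of functions is a finite convex combination of them. The Huber function $h$ equals $\frac12\|v\|^2$ for $\|v\|\le1$ and $\|v\|-\frac12$ otherwise. Its gradient is the projection onto $\bar B(0,1)$.

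*Graph theory:* Let $\mathcal G(t)$, $t\ge0$, be digraphs on $\mathcal V=\{1,\dots,n\}$ with all self-loops. We write $N_i^{\rm in}(t)$ for in-neighbourhoods and $d_i^{\rm out}(t)$ for out-degrees. The sequence is $B$-strongly connected if $\bigcup_{t=kB}^{(k+1)B-1}\mathcal G(t)$ is strongly connected for every $k\ge0$.

## III. PROBLEM STATEMENT

Fix a $B$-strongly connected sequence and a class $\mathcal F$ of costs. In round $t$, agent $i$ chooses $z_i(t)\in\mathbb R^d$ and then receives $f_i^t\in\mathcal F$. The individual regret of agent $j$ is
$$\mathsf R^j(T)=\sum_{t=1}^T\sum_{i=1}^n\big(f_i^t(z_j(t))-f_i^t(z^*)\big),\tag{1}$$
where $z^*$ minimizes $\sum_{t,i}f_i^t$ over $\mathbb R^d$. The minimax regret is
$$\mathsf R^*(T)=\inf_{\text{algorithms}}\ \sup_{f_i^t\in\mathcal F}\ \max_j\ \mathbb E\,\mathsf R^j(T).$$
The infimum is over all distributed algorithms. An agent may randomize, know $\mathcal F$, $n$ and $B$, inspect its past cost functions in full, and send arbitrary messages to its out-neighbours. Our objective is to find the order of $\mathsf R^*(T)$.

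## IV. DISTRIBUTED ONLINE SUBGRADIENT PUSH-SUM ALGORITHM

The algorithm of [5] starts from $x_i(0)\in\mathbb R^d$ and $y_i(0)=1$ and, with learning rate $\alpha(t)>0$, computes
$$\begin{aligned}
w_i(t+1)&=\sum_{j\in N_i^{\rm in}(t)}\frac{x_j(t)}{d_j^{\rm out}(t)},& y_i(t+1)&=\sum_{j\in N_i^{\rm in}(t)}\frac{y_j(t)}{d_j^{\rm out}(t)},\\
z_i(t+1)&=\frac{w_i(t+1)}{y_i(t+1)},& x_i(t+1)&=w_i(t+1)-\alpha(t+1)g_i(t+1),
\end{aligned}\tag{2}$$
where $g_i(t)\in\partial f_i^t(z_i(t))$. The averages $\bar x(t)$ and $\bar g(t)$ over the agents satisfy
$$\bar x(t)=\bar x(t-1)-\alpha(t)\bar g(t).\tag{3}$$
We use the following estimate of Nedić and Olshevsky, in which we have substituted $\|g_i(s)\|_1\le\sqrt dL$.

**Lemma 4.1** ([7]; see [5, Lemma 5.5]): There are $\delta\in(0,1]$ and $\lambda\in(0,1)$, depending only on the graphs, such that for $L$-Lipschitz costs
$$\|z_i(t)-\bar x(t-1)\|\le\gamma(t):=\frac8\delta\Big(\lambda^{t-1}\sum_{j}\|x_j(0)\|_1+n\sqrt dL\sum_{s=1}^{t-1}\lambda^{t-1-s}\alpha(s)\Big).\tag{4}$$

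## V. MAIN RESULT

Fix $K,r,\mu>0$ and $L\ge\mu r$.

**Assumption 5.1:** The class $\mathcal F$ consists of all convex functions $f:\mathbb R^d\to\mathbb R$ such that

1. $f$ is $L$-Lipschitz;
2. $f$ has a minimizer $m\in\bar B(0,K)$ and is $\mu$-strongly convex on $\bar B(m,r)$.

Define
$$K_c=\inf\big\{\hat g^\top(p-m):\ f\in\mathcal F,\ \|p-m\|>r,\ g\in\partial f(p)\big\}.\tag{5}$$
By translation, $K_c$ does not depend on $K$.

**Theorem 5.2** *(Threshold for logarithmic regret):* Under Assumption 5.1, on every $B$-strongly connected sequence:

(i) if $K<K_c$, then $\mathsf R^*(T)=\Theta(\ln T)$;

(ii) if $K>K_c$, then $\mathsf R^*(T)=\Theta(\sqrt T)$;

(iii) if $d\ge2$ and $L\ge2\mu r$, then
$$K_c=\frac{\mu r^2}{\sqrt{(\mu r)^2+(L-\mu r)^2}},\tag{6}$$
and $\mathsf R^*(T)=\Theta(T^{1/4})$ when $K=K_c$.

**Theorem 5.3** *(Regret of push-sum):* If $K<K_c$, there are $\sigma,C>0$, depending only on $d,K,r,\mu,L$, with the following property. Suppose $\alpha(t)\to0$ and $1/\alpha(t+1)-1/\alpha(t)\le\sigma$ for all large $t$. Then (2) satisfies
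$$\mathsf R^j(T)\le C_0+\frac{Cn^2}{\delta(1-\lambda)}\sum_{t=1}^T\alpha(t),$$
where $C_0$ is independent of $T$ and the costs. For every $K$, the choice $\alpha(t)=t^{-1/2}$ gives $\mathsf R^j(T)=O(\sqrt T)$.

Below the threshold, $\alpha(t)=1/(\sigma t)$ thus gives $O(\ln T)$ regret, and $\alpha(t)=\ln(t+1)/t$ gives $O((\ln T)^2)$ with no tuning. Solving (6) for $r$ shows that, as $L/(\mu K)\to\infty$, the critical radius is
$$\sqrt{KL/\mu}-K/2+o(K).$$
It is essentially the geometric mean of the spread $K$ of the minimizers and the largest possible radius $L/\mu$.

Replacing $f(z)$ by $f(rz)/(\mu r^2)$ changes $(K,L,\alpha)$ into $(K/r,L/(\mu r),\mu\alpha)$. **In all proofs we therefore take $\mu=r=1$.** We set
$$b=L-1,\qquad R_0=2+(L+1)K,\qquad R=R_0+3.$$
For a cost with minimizer $m$, let $\rho(p)=(\|p-m\|-1)_+$ be the distance from $p$ to its curved region.

### A. Location of the threshold

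Inequality (8) below is the centrality estimate underlying [4] and [5].

**Lemma 5.4:** Let $f\in\mathcal F$ with $f(m)=0$. Then
$$f(m+v)\le\tfrac12\|v\|^2+b\|v\|\quad\text{for }\|v\|\le1.\tag{7}$$
If $\rho(p)>0$ and $g\in\partial f(p)$, then
$$f(p)\ge\tfrac12+\rho(p),\qquad g^\top(p-m)\ge\|p-m\|,\qquad\|g\|\ge1.\tag{8}$$
Consequently $1/L\le K_c\le1$, and
$$g^\top p\ge1\quad\text{whenever }\|p\|\ge R_0,\ g\in\partial f(p).\tag{9}$$
Every mixture of members of $\mathcal F$ has a minimizer, and all its minimizers lie in $\bar B(0,R_0)$.

*Proof:* For a unit vector $\nu$, the function $s\mapsto f(m+s\nu)-s^2/2$ is convex on $[0,1]$. Its slope is nonnegative at $0$ and at most $b$ at $1$. This gives (7). It also shows that $f(m+s\nu)$ has value at least $\frac12$ and slope at least $1$ at $s=1$, which gives (8). Hence $K_c\ge1/L$, and the example $f=h$ gives $K_c\le1$.

For $\|p\|\ge R_0$, (8) yields $g^\top p\ge\|p-m\|-LK\ge1$. Mixtures are coercive by (8), and (9) excludes a zero subgradient outside $\bar B(0,R_0)$. ∎

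**Proposition 5.5:** Let $d\ge2$ and $b\ge1$. Then $K_c=k_0:=(1+b^2)^{-1/2}$. Moreover, there is $c>0$ such that
$$\hat g^\top(p-m)\ge k_0+c\min\{\rho(p),1\}$$
whenever $f\in\mathcal F$, $\rho(p)>0$ and $g\in\partial f(p)$.

*Proof:* Take $m=0$ and $f(0)=0$, and write $k=\hat g^\top p>0$ and $\rho=\rho(p)$. Since $1/b>k_0$, it suffices to prove the inequality for $k\le1/b$. Put
$$s_1=\sqrt{1-k^2},\qquad s_2=\sqrt{b^{-2}-k^2}\le s_1 .$$
Write $p=k\hat g+s_0e$, where $e\perp g$ is a unit vector and $s_0>s_1$.

The convex function $\chi(s)=f(k\hat g+se)$ is minimized at $s_0$, so it is nonincreasing for $s\le s_0$. It is also $1$-strongly convex on $[-s_1,s_1]$. The point $k\hat g-s_2e$ has norm $1/b$. Thus (7) and (8) give
$$\tfrac12+\rho+\tfrac12(s_1+s_2)^2\le\chi(-s_2)\le\tfrac12b^{-2}+1,$$
which simplifies to $s_1s_2\le k^2-\rho$. Squaring,
$$(1-k^2)(b^{-2}-k^2)\le(k^2-\rho)^2\le k^2(k^2-\rho).$$
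Therefore $1\le k^2(1+b^2-b^2\rho)\le k^2(1+b^2)(1-\rho/2)$, and $k\ge k_0(1+\rho/4)$.

To show that $K_c\le k_0$, take a small $\epsilon>0$, let $g_\epsilon=(1+\epsilon)e_1+be_2$, and define
$$\phi_\epsilon(v)=\max\big\{h(v)+b(v_2)_+,\ \ g_\epsilon^\top v-\tfrac12-\epsilon\big\}.\tag{10}$$
Both branches are $L$-Lipschitz. On the unit ball the first branch attains the maximum, because $h(v)\ge v_1-\frac12$ and $v_1\le1$. Hence $\phi_\epsilon\in\mathcal F$, with minimizer $0$.

At $v=(1+s)e_1+s'e_2$ with $s\ge2\epsilon$ and $0\le s'\le2\epsilon$, the second branch minus the first equals
$$1+s+\epsilon s-\|v\|\ge\epsilon s-s'^2/2\ge0.$$
So $\phi_\epsilon$ equals its affine branch, and has subgradient $g_\epsilon$, on the disc in the $(e_1,e_2)$-plane with radius $\epsilon$ and centre $v_\epsilon=(1+3\epsilon)e_1+\epsilon e_2$. Finally, $\hat g_\epsilon^\top v_\epsilon=k_0+O(\epsilon)$. ∎

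### B. Regret of the push-sum algorithm

The next lemma says that a cost is either curved along a segment or has an outward-pointing subgradient there.

**Lemma 5.6:** Let $K<1$. Suppose there are $a\ge0$ and $a'>0$ such that
$$g^\top p\ge a+a'\rho(p)\tag{11}$$
for all $f\in\mathcal F$, all $p\in\bar B(0,R)$ with $\rho(p)>0$, and all $g\in\partial f(p)$. Then there is $c>0$ such that, for all $f\in\mathcal F$, $z,u\in\bar B(0,R)$ and $g\in\partial f(z)$, with $\ell=\|z-u\|$,
$$D_f(u;z,g)\ge c\ell^2\qquad\text{or}\qquad g^\top\frac{z+u}2\ge a+c\ell .$$

*Proof:* Let $\psi=D_f(\cdot\,;z,g)$ and $D=\psi(u)$. The function $\psi$ is nonnegative, is $1$-strongly convex on $\bar B(m,1)$, and is at most $D$ on the segment $[z,u]$. Suppose the second alternative fails, with $c$ to be chosen. Then $g^\top p<a+c\ell$ at the midpoint $p_1$ of the segment and at one endpoint $p_2$.

For $p\in\{p_1,p_2\}$, let $\theta\in[0,1)$ be the least number such that $q=(1-\theta)p\in\bar B(m,1)$. Suppose $\theta>0$. The convex function $s\mapsto\|sp-m\|$ is at most $K$ at $0$ and equals $1$ at $1-\theta$. Hence $\rho(sp)\ge(1-K)(s-1+\theta)$ for $1-\theta<s\le1$. For such $s$ and $g_s\in\partial f(sp)$, (11) gives
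$$g_s^\top p\ge g_s^\top(sp)\ge a+2a''(s-1+\theta),\qquad a''=a'(1-K)/2 .$$
Integrating over $s$, we obtain
$$\psi(p)-\psi(q)\ge a''\theta^2-c\ell\theta,$$
which also holds if $\theta=0$. It follows that
$$\psi(q)+\frac{a''}2\theta^2\le W:=D+\frac{c^2\ell^2}{2a''}.$$

Let $q_1,q_2$ be the two points so obtained. Then $\|p_i-q_i\|\le R\sqrt{2W/a''}$. Strong convexity gives
$$0\le\psi\Big(\frac{q_1+q_2}2\Big)\le W-\frac18\|q_1-q_2\|^2.$$
Consequently
$$\ell/2=\|p_1-p_2\|\le\big(2R\sqrt{2/a''}+\sqrt8\big)\sqrt W .$$
Thus $W\ge c_0\ell^2$, where $c_0>0$ depends only on $R$ and $a''$. Choosing $c$ with $c+c^2/(2a'')\le c_0$ gives $D\ge c\ell^2$. ∎

The usual analysis uses the Lyapunov function $\frac12\|z-u\|^2$, which gains nothing when $D_f=0$. We add a term whose gradient points almost radially outward and has size of order $\|z-u\|^2$.

**Lemma 5.7:** If $K<K_c$, there are $\sigma>0$ and a polynomial $\Phi_u(z)$ in $(u,z)$ such that, for all $z,u\in\bar B(0,R)$, $f\in\mathcal F$ and $g\in\partial f(z)$, we have $0\le\Phi_u(z)\le\|z-u\|^2$ and
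$$f(z)-f(u)\le g^\top\nabla\Phi_u(z)-\sigma\Phi_u(z).\tag{12}$$

*Proof:* If $\rho(p)>0$ and $g\in\partial f(p)$, then $g^\top p\ge\|g\|(K_c-K)\ge K_c-K$. Since $K<1$, we have $\rho\le R$ on $\bar B(0,R)$. So (11) holds with $a=(K_c-K)/2$ and $a'=a/R$.

Let $\ell=\|z-u\|$ and $D=D_f(u;z,g)$. Apply Lemma 5.6 to $z$ and $u'=z+\frac a{2LR}(u-z)$. Their midpoint is within $a/(2L)$ of $z$, and $D_f(u';z,g)\le D$. Hence, for a constant $c_1\in(0,1]$,
$$D\ge c_1\ell^2\qquad\text{or}\qquad g^\top z\ge a/2.\tag{13}$$

Set $\epsilon=a/(2L)$ and
$$s=\|z\|^2-\|u\|^2,\qquad Q=s^2+\epsilon^2\ell^2,\qquad\Psi=\tfrac13s^3+\epsilon^2s\ell^2 .$$
Differentiating in $z$ gives
$$\nabla\Psi=2Qz+2\epsilon^2s(z-u),\qquad\|2\epsilon^2s(z-u)\|\le\epsilon Q.$$
Since $|s|\le\min\{2R\ell,R^2\}$, there is a constant $M$ with $|\Psi|\le M\ell^2$ and $|g^\top\nabla\Psi|\le M\ell^2$. Define
$$\Phi_u(z)=\tfrac12\ell^2+\eta\Psi,\qquad\eta=c_1/(2M).$$
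Then $0\le\Phi_u(z)\le\ell^2$, and
$$g^\top\nabla\Phi_u(z)-f(z)+f(u)=D+\eta\,g^\top\nabla\Psi .$$

In the first case of (13), the right side is at least $c_1\ell^2/2$. In the second, it is at least $\eta Q(a-L\epsilon)\ge\eta a\epsilon^2\ell^2/2$. So (12) holds with $\sigma=\frac12\min\{c_1,\eta a\epsilon^2\}$. ∎

*Proof of Theorem 5.3:* The hypotheses imply $\sum_t\alpha(t)=\infty$. By Lemma A.1, there is $t_0$, independent of the costs, such that $z_i(t)$ and $\bar x(t-1)$ lie in $\bar B(0,R)$ for $t\ge t_0$. Increase $t_0$ so that the condition on $1/\alpha$ holds from $t_0$ on. By (3), (4) and $\|z^*\|\le R_0$, the earlier rounds contribute a bounded amount to (1).

Let $\Phi=\Phi_{z^*}$ and $V(t)=\Phi(\bar x(t))$. Let $\Lambda$ bound the gradient and Hessian norms of $\Phi_u(z)$ over $u,z\in\bar B(0,R)$. For $t\ge t_0$, apply (12) at $z_i(t)$ and use (4) to get
$$f_i^t(z_j(t))-f_i^t(z^*)\le g_i(t)^\top\nabla\Phi(\bar x(t-1))-\sigma V(t-1)+C'\gamma(t),$$
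where $C'=2L+(L+\sigma)\Lambda$. By (3) and Taylor's theorem,
$$V(t)\le V(t-1)-\alpha(t)\bar g(t)^\top\nabla\Phi(\bar x(t-1))+\tfrac12\Lambda L^2\alpha(t)^2 .$$
Combining the two inequalities,
$$\frac1n\sum_i\big(f_i^t(z_j(t))-f_i^t(z^*)\big)\le\Big(\frac1{\alpha(t)}-\sigma\Big)V(t-1)-\frac{V(t)}{\alpha(t)}+\frac{\Lambda L^2}2\alpha(t)+C'\gamma(t).\tag{14}$$

Since $0\le V\le4R^2$, the first two terms sum over $t_0\le t\le T$ to at most $4R^2/\alpha(t_0)$. Also,
$$\sum_{t\le T}\gamma(t)\le\frac8{\delta(1-\lambda)}\Big(\sum_i\|x_i(0)\|_1+n\sqrt dL\sum_{t\le T}\alpha(t)\Big).$$
This proves the first claim.

For arbitrary $K$, (12) holds with $\Phi_u(z)=\frac12\|z-u\|^2$ and $\sigma=0$. When $\alpha(t)$ is proportional to $t^{-1/2}$, the first two terms of (14) sum to at most $4R^2/\alpha(T)$, and the second claim follows. ∎

### C. Upper bound at the threshold

At the threshold we use a different algorithm, in which agents relay their cost functions and play the mean of a perturbed leader. The method is that of Kalai and Vempala [14], with Gaussian smoothing as in [15].

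**Proposition 5.8:** Let $q>2$ and $c>0$. Suppose every mixture $F$ of members of $\mathcal F$, with minimizer $u$, satisfies
$$F(z)-F(u)\ge c\|z-u\|^q\quad\text{on }\bar B(0,R).\tag{15}$$
Then $\mathsf R^*(T)=O(T^{(1-\kappa)/2})$, where $\kappa=1/(q-1)$.

*Proof:* Let $\bar f^t=\frac1n\sum_if_i^t$ and $F_t=\sum_{s\le t}\bar f^s$, and let $u_t$ minimize $F_t$. For a standard Gaussian vector $\xi$, put
$$N_t(\xi)=\min_{\|z\|\le R}\big\{F_t(z)/\sqrt t+\xi^\top z\big\}.$$
The function $N_t$ is concave and Lipschitz. Almost surely, the minimum is attained only at $\zeta_t=\nabla N_t(\xi)$. Gaussian integration by parts gives $\bar\zeta_t:=\mathbb E\zeta_t=\mathbb E[N_t(\xi)\xi]$.

Each of $\zeta_t$ and $\zeta_{t+1}$ minimizes over $\bar B(0,R)$ the sum of $F_t$ and a function with Lipschitz constant at most $L+\sqrt{t+1}\|\xi\|$. Comparing with $u_t$ and applying (15) to $F_t/t$, we find
$$\|\zeta_t-u_t\|,\ \|\zeta_{t+1}-u_t\|\le C(1+\|\xi\|)\,t^{-\kappa/2}.\tag{16}$$
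The function $H_t=F_{t+1}/\sqrt{t+1}-F_t/\sqrt t$ is $(2L/\sqrt t)$-Lipschitz, and $H_t(\zeta_{t+1})\le N_{t+1}-N_t\le H_t(\zeta_t)$. Since $\mathbb E\xi=0$, (16) gives
$$\|\bar\zeta_{t+1}-\bar\zeta_t\|=\big\|\mathbb E[(N_{t+1}-N_t-H_t(u_t))\xi]\big\|=O(t^{-(1+\kappa)/2}).\tag{17}$$

Induction on $T$ gives the be-the-leader inequality
$$\sum_{t\le T}\big(\bar f^t(\zeta_t)+(\sqrt t-\sqrt{t-1})\,\xi^\top\zeta_t\big)\le\sqrt TN_T(\xi)\le F_T(u_T)+\sqrt T\xi^\top u_T .$$
Take expectations and use Jensen's inequality. By (16), $|\mathbb E\xi^\top\zeta_t|=|\mathbb E\xi^\top(\zeta_t-u_t)|=O(t^{-\kappa/2})$. Therefore
$$\sum_{t\le T}\bar f^t(\bar\zeta_t)-F_T(u_T)=O(T^{(1-\kappa)/2}).$$

A relayed cost reaches at least one new agent in every block of $B$ rounds, until all agents have it. With $\tau=(n+1)B$, every agent can thus play $\bar\zeta_{t-\tau}$ in round $t>\tau$, and $0$ before. By (17), this delay adds $O(T^{(1-\kappa)/2})$ to the regret. ∎

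**Lemma 5.9:** If $d\ge2$, $b\ge1$ and $K=K_c$, then (15) holds with $q=3$.

*Proof:* We have $K<1$ and $g^\top p\ge\|g\|(\hat g^\top(p-m)-K)$. So Proposition 5.5 and (8) give (11) with $a=0$.

Write $F=\sum_k\pi_kf_k$, and choose $g_k\in\partial f_k(u)$ with $\sum_k\pi_kg_k=0$. Let $\ell=\|z-u\|$, and let $c$ be the constant of Lemma 5.6. Let $\pi$ be the total weight of the indices with $D_{f_k}(z;u,g_k)\ge c\ell^2$. By that lemma,
$$0=\sum_k\pi_kg_k^\top\frac{z+u}2\ge(1-\pi)c\ell-\pi LR .$$
Hence $\pi\ge c\ell/(LR+2cR)$. The claim follows because $F(z)-F(u)=\sum_k\pi_kD_{f_k}(z;u,g_k)\ge\pi c\ell^2$. ∎

### D. Lower bounds and proof of the main result

In each construction all agents receive the same cost, so the bounds hold for any communication pattern. The next lemma is an approximate form of the two-minimizer argument in [12].

**Lemma 5.10:** Let $f$ be a random member of $\mathcal F$ taking finitely many values, and let $F=\mathbb Ef$. Suppose $X=f(z_+)-f(z_-)$ is symmetrically distributed, and put $\Delta=\frac12(F(z_+)+F(z_-))-\min F$. Then
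$$\mathsf R^*(T)/n\ge\sqrt{T/8}\;\mathbb E|X|-T\Delta .$$

*Proof:* Use independent copies $f^t$ of $f$. The expected cost of any agent's state is at least $\min F$ in each round. The better of $z_+$ and $z_-$ has expected total cost $T(\min F+\Delta)-\frac12\mathbb E|\sum_tX_t|$. By symmetry, Khintchine's inequality and the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\sum_tX_t\Big|\ge2^{-1/2}\,\mathbb E\Big(\sum_tX_t^2\Big)^{1/2}\ge\sqrt{T/2}\;\mathbb E|X| .\qquad∎$$

To *symmetrize* a random cost along a unit vector $e$ means to compose it, independently and with probability $\frac12$, with the reflection $I-2ee^\top$. This preserves $\mathcal F$. It also makes $X$ symmetric whenever $z_\pm=p\pm\ell e$ with $p\perp e$.

**Proposition 5.11:** If $K>K_c$, then $\mathsf R^*(T)=\Omega(\sqrt T)$.

*Proof:* Choose $f,p,g$ as in (5) with $k=\hat g^\top(p-m)\in(0,K)$. We first arrange that $g$ is a subgradient on a segment $[p-\ell\hat g,p+\ell\hat g]$ with $\ell>0$, while keeping $k\in(0,K)$.

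If $\|g\|=L$, the subgradient inequality and the Lipschitz bound give $f(p+s\hat g)=f(p)+Ls$ for $s\ge0$. It then suffices to move $p$ slightly along this ray.

If $\|g\|<L$, let $\nu=(p-m)/\|p-m\|$, and replace $f$ by its maximum with the affine function
$$z\mapsto f(p)+g^\top(z-p)+\epsilon\big(\nu^\top(z-m)-1\big).$$
For small $\epsilon>0$, the new function is $L$-Lipschitz and agrees with $f$ on $\bar B(m,1)$. It is affine near $p$, with gradient $g+\epsilon\nu$, which we take as the new $g$.

Now translate so that $m=-k\hat g$. Then $f\in\mathcal F$ and $p\perp g$. Symmetrize along $\hat g$ and take $z_\pm=p\pm\ell\hat g$. The mean cost has a zero subgradient at both points. So $\Delta=0$, while $|X|=2\ell\|g\|$, and Lemma 5.10 applies. ∎

**Proposition 5.12:** If $d\ge2$, $b\ge1$ and $K=K_c$, then $\mathsf R^*(T)=\Omega(T^{1/4})$.

*Proof:* All vectors chosen below lie in the $(e_1,e_2)$-plane. With the notation of (10), let
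$$f(z)=\phi_\epsilon(z+K\hat g_\epsilon),\qquad p_\epsilon=v_\epsilon-K\hat g_\epsilon .$$
Then $f\in\mathcal F$ has subgradient $g_\epsilon$ on the disc of radius $\epsilon$ about $p_\epsilon$, and $0\le g_\epsilon^\top p_\epsilon=O(\epsilon)$. As $\epsilon\to0$, the point $p_\epsilon$ tends to $p_0=e_1-K\hat g_0$, whose norm is $\sqrt{1-K^2}=bK$.

We cancel the small outward component of $g_\epsilon$ with a second cost. Use orthonormal coordinates of the plane in which $p_0=(bK,0)$. For $\tau>0$, put
$$m_0=(\tau,\sqrt{K^2-\tau^2}),\qquad v=p_0-m_0,\qquad\omega=b(v_2,-v_1)+\tau^2v .$$
Then $\|v\|^2=1-2bK\tau$ and $\|\omega\|^2=(b^2+\tau^4)\|v\|^2$. The first coordinate of $v+\omega$ is $-\tau+O(\tau^2)$. Fix $\tau$ so small that this coordinate is negative and $\|\omega\|\le b$. The function
$$f_0(z)=h(z-m_0)+\big(\omega^\top(z-m_0)\big)_+$$
then belongs to $\mathcal F$. Since $\|v\|<1$ and $\omega^\top v>0$, it is quadratic with Hessian $I$ near $p_0$, and $\nabla f_0(p_0)^\top p_0=(v+\omega)^\top p_0<0$.

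For small $\epsilon$, we can therefore choose $0\le\pi=O(\epsilon)$ so that $(1-\pi)g_\epsilon+\pi\nabla f_0(p_\epsilon)$ is orthogonal to $p_\epsilon$. Draw $f_0$ with probability $\pi$ and $f$ otherwise. Symmetrize along a unit vector $e\perp p_\epsilon$ in the plane. The mean cost then has a zero subgradient at $p_\epsilon$.

For $z_\pm=p_\epsilon\pm\epsilon e$, we have $\Delta=\pi\epsilon^2/2=O(\epsilon^3)$. Since $|g_\epsilon^\top e|\to\|g_0\|>1$, we also have $\mathbb E|X|\ge\epsilon$ for small $\epsilon$. Lemma 5.10 gives
$$\mathsf R^*(T)/n\ge\epsilon\sqrt{T/8}-CT\epsilon^3.$$
Take $\epsilon=cT^{-1/4}$ with $c$ small. ∎

*Proof of Theorem 5.2:* Part (ii) follows from Theorem 5.3 and Proposition 5.11. Part (iii) follows from Propositions 5.5, 5.8 and 5.12 and Lemma 5.9. The upper bound in (i) follows from Theorem 5.3.

The lower bound in (i) is the classical one for squared loss. Let $k=\min\{K,1\}$. Draw $\theta$ uniformly from $[0,1]$, let $\xi_t$ be conditionally independent Bernoulli$(\theta)$ variables, and use the costs $h(z-k\xi_te_1)$. Projecting a state onto $[0,ke_1]$ does not increase its cost, and the costs are quadratic on that segment. The least mean squared error for estimating $\theta$ from $t-1$ observations is $1/(6(t+1))$. Comparing with the decision $k\theta e_1$ gives
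$$\mathsf R^*(T)\ge\frac{nk^2}{12}\sum_{t=1}^T\frac1{t+1}.\qquad∎$$

## VI. SENSOR NETWORKS

We consider a robust version of the estimation problem in [5]. Sensor $i$ receives an arbitrary observation $q_i^t\in\bar B(0,K)$ and uses the Huber cost with radius $r$,
$$f_i^t(z)=r^2h\big((z-q_i^t)/r\big).$$
By the slope bounds in the proof of Lemma 5.4, these costs are, up to additive constants, exactly the class $\mathcal F$ with $\mu=1$ and $L=r$. The same lemma gives $K_c=r$.

Projecting onto $\bar B(0,K)$ makes all these costs strongly convex only if $r\ge2K$. For $r<2K$, some of them are affine and nonconstant on segments of that ball, so they are not exp-concave there either. Nevertheless, any $r>K$ suffices for logarithmic regret.

**Proposition 6.1:** For Huber costs in dimension $d\ge2$,
$$\mathsf R^*(T)=\begin{cases}\Theta(\ln T),&r>K,\\ \Theta(T^{1/6}),&r=K,\\ \Theta(\sqrt T),&r<K.\end{cases}$$

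*Proof:* By Theorem 5.2, only the case $r=K=1$ remains.

*Upper bound.* We verify (15) with $q=5/2$. Let $f=h(\cdot-m)$, and let $u\ne z$ be points of $\bar B(0,R)$ with distance $\ell$ and midpoint $\bar p$. Put $g=\nabla f(u)$, and suppose $D_f(z;u,g)<\eta^2\ell^2/2$, where $\eta$ is a small constant depending only on $R$.

Since $f$ is convex with $1$-Lipschitz gradient, for $p\in[u,z]$ we have
$$\|\nabla f(p)-g\|^2\le2D_f(p;u,g)\le\eta^2\ell^2.$$
Hence $p-m=(1+\rho(p))\nabla f(p)=(1+\rho(p))g+O(\eta\ell)$. Taking first and second differences at $u,\bar p,z$ gives
$$z-u=(\rho(z)-\rho(u))g+O(\eta\ell),\qquad(\rho(z)+\rho(u)-2\rho(\bar p))g=O(\eta\ell).$$
As $\|g\|\le1$, it follows that
$$2\rho(\bar p)\ge(\rho(z)+\rho(u))\|g\|-O(\eta\ell)\ge\ell-O(\eta\ell)\ge\ell/2.$$
Consequently
$$2(\bar p-m)^\top\bar p=\|\bar p-m\|^2-\|m\|^2+\|\bar p\|^2\ge\ell/2+\|\bar p\|^2 .$$
Divide by $2\|\bar p-m\|\le2R+2$, and replace $\nabla f(\bar p)$ by $g$ at a cost of at most $R\eta\ell$. For small $\eta$, this yields $g^\top\bar p\ge c(\ell+\|\bar p\|^2)$.

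Now let $u$ minimize a mixture $F$, and let $\pi$ be the weight of the components with $D_f(z;u,g)\ge\eta^2\ell^2/2$. The gradients at $u$ average to zero and have norm at most one. Thus
$$\pi\|\bar p\|\ge(1-\pi)c(\ell+\|\bar p\|^2).$$
If $\pi\le\frac12$, this forces $\bar p\ne0$ and $\pi\ge c\sqrt\ell$. Since $\ell\le2R$, in all cases $F(z)-F(u)\ge\pi\eta^2\ell^2/2\ge c'\ell^{5/2}$. Proposition 5.8 gives $O(T^{1/6})$.

*Lower bound.* Draw $h(\cdot-e_1)$ with probability $\pi$ and $h(\cdot-e_2)$ otherwise, and symmetrize along $e_2$. Choose $\pi=O(\epsilon)$ so that
$$\pi(1-\epsilon)=(1-\pi)\epsilon/\sqrt{1+\epsilon^2}.$$
Then $\epsilon e_1$ minimizes the mean cost. Let $z_\pm=\epsilon e_1\pm\frac12\epsilon^2e_2$. For $|s|\le\epsilon^2/2$,
$$h(\epsilon e_1+se_2-e_2)=\sqrt{\epsilon^2+(1-s)^2}-\tfrac12 .$$
This function of $s$ has slope tending to $-1$ as $\epsilon\to0$, and second derivative at most $\epsilon^2$. Hence, for small $\epsilon$, we have $\mathbb E|X|\ge\epsilon^2/2$ and $\Delta\le(\epsilon^2+\pi)\epsilon^4/8=O(\epsilon^5)$. Apply Lemma 5.10 with $\epsilon=cT^{-1/6}$ and $c$ small. ∎

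## VII. CONCLUSIONS AND FUTURE WORK

We have shown that strong convexity near the individual minimizers gives logarithmic regret below a threshold on their spread, and no improvement over the order $\sqrt T$ above it. Subgradient push-sum has the optimal order in $T$ on both sides.

Some questions remain. Our upper bounds at the threshold relay entire cost functions, and we do not know whether (2) attains them. For $d\ge2$ and $\mu r<L<2\mu r$, the dichotomy holds, but we have neither a closed form for $K_c$ nor the critical rate. For $d=1$, (5) gives $K_c=r$, and we have not treated the case of equality. We have also not optimized the dependence of the constants on the network or on $K_c-K$.

## APPENDIX

The following argument is adapted from the boundedness proofs in [4] and [5]. We need confinement only after a transient, which makes the radius independent of the network and the initial states.

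**Lemma A.1:** Suppose Assumption 5.1 holds with $\mu=r=1$, and that $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$. There is $t_0$, independent of the costs, such that the states generated by (2) satisfy $\bar x(t-1),z_i(t)\in\bar B(0,R)$ for all $i$ and all $t\ge t_0$.

*Proof:* By (4), $\gamma(t)\to0$. Choose $t_1$ such that $2L\gamma(t)+L^2\alpha(t)\le1$ for $t\ge t_1$. Since $L\ge1$, for these $t$ we also have $\gamma(t)\le1$ and $L\alpha(t)\le1$.

Let $t\ge t_1$. If $\|\bar x(t-1)\|\ge R_0+1$, then every $z_i(t)$ has norm at least $R_0$. By (9), $\bar g(t)^\top\bar x(t-1)\ge1-L\gamma(t)$, and (3) gives
$$\|\bar x(t)\|^2\le\|\bar x(t-1)\|^2-\alpha(t).$$
Otherwise, $\|\bar x(t)\|\le R_0+2$.

We have $\|\bar x(t_1-1)\|\le\|\bar x(0)\|+L\sum_{t<t_1}\alpha(t)$, and $\sum_t\alpha(t)$ diverges. So there is a time, independent of the costs, after which $\bar x$ stays in $\bar B(0,R_0+2)$. The bound on $z_i(t)$ then follows from (4). ∎
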